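# A Short Proof of the Sample Complexity of max@$k$ Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In max@$k$ reinforcement learning, an agent makes $K$ attempts at a task and is scored by the best one. Poiani, Bernasconi and Celli showed that, with a generative model, planning in the empirical model finds an $\epsilon$-optimal policy from $\widetilde O(S^2AK^2H^2+KSAH^3/\epsilon^2)$ samples, and that the second term is unavoidable. We give a short proof of this result. The upper bound follows from Markov's inequality and one telescoping sum of logarithms, with no variance calculation. It concerns the same algorithm and also reduces the first term to $S^2AKH$. For the lower bound, a coupling replaces the analysis of value functions.

## 1 Introduction

Reasoning models are often judged by the best of several responses, as in the pass@$k$ evaluation of code generation (Chen et al., 2021). Poiani et al. (2026) formalized the corresponding control problem in a Markov decision process with $S$ states, $A$ actions and horizon $H$, in which the agent maximizes the expected best return over $K$ adaptive rollouts. Their main result is that the sample complexity has leading term $KSAH^3/\epsilon^2$, up to logarithms. It consists of a guarantee for a plug-in algorithm (their Theorem 4) and a matching lower bound (their Theorem 3).

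The upper bound faces two obstacles. Estimation errors accumulate over $KH$ steps, and the learned policy depends on samples that are reused in every rollout. The original proof, which is the only one we know, uses two simulation lemmas, two error decompositions, a total variance lemma, Bernstein's inequality and an $\ell_1$ concentration bound. We handle both obstacles with one inequality. Our contributions are the following.

1. In Section 4.2 we recover the lower bound on the original family of instances. The new step is a coupling that identifies the loss of a policy directly.
2. In Section 4.3 we prove the upper bound for the original algorithm, for both time homogeneous and time inhomogeneous models. The only concentration tool is Markov's inequality.
3. The same proof saves a factor $KH$ in the lower-order term. The two bounds now match for $\epsilon\lesssim H/\sqrt S$, whatever the value of $K$. The earlier range was $\epsilon\lesssim\sqrt{H/(SK)}$.

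**Additional Related Works.** Sharp analyses of plug-in planning usually combine Bernstein's inequality with a total variance bound, following Azar et al. (2013). The closest to our setting is that of Ren et al. (2021). For time homogeneous problems with horizon $T$, total reward at most one and $m$ samples per state-action pair, they obtain error $\widetilde O(\sqrt{T/m}+ST/m)$ through a recursion on the variances of powers of the value function. In discounted problems, leave-one-out arguments remove the extra dependence on $S$ (Agarwal et al., 2020; Li et al., 2020; Zurek and Chen, 2026). As Ren et al. observe, that technique does not transfer directly to finite horizons. Arguments based on the Hellinger distance can also be short (Foster and Rakhlin, 2023; Wang et al., 2024), but they charge the complexity of the whole model class to the leading term.

Several of our ingredients are classical. Applying Markov's inequality to a product of mean-one factors is the basis of confidence bounds by betting (Waudby-Smith and Ramdas, 2024), and logarithms play a similar role in Catoni (2012). Counting empirical distributions is the method of types (Csiszár, 1998). Expressing the loss of a policy through one-step gaps is the performance difference identity (Kakade and Langford, 2002). The extended state space, the algorithm, the hard instances and the testing argument come from Poiani et al. (2026), who also take the optimal value function as a fixed reference and absorb a worst-case error. What we add is the observation that the logarithmic inequality telescopes along the empirical model, which makes the simulation and variance lemmas unnecessary.

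## 2 Preliminaries

**Markov Decision Process.** An MDP $\mathcal M$ has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$ and a horizon $H$. For each $h\in[H]$ it has rewards $r_h(s,a)\in[0,1]$ and transition distributions $p_h(\cdot\mid s,a)$, which we call *rows*. It is *time homogeneous* if neither depends on $h$. There are $SA$ rows in that case and $SAH$ otherwise.

**The max@$k$ Decision Process.** The agent performs $K$ rollouts of length $H$, all from the same initial state $s$. Its policy $\pi$ may randomize and may use everything observed so far, including earlier rollouts. Writing $(s_{h,i},a_{h,i})$ for the state and action at step $h$ of rollout $i$, we set
$$
J^\pi(s)=\mathbb E_\pi\Big[\max_{i\in[K]}\sum_{h=1}^H r_h(s_{h,i},a_{h,i})\Big],\qquad J^\star(s)=\sup_\pi J^\pi(s).
$$
Throughout, $T=KH$ and logarithms are natural.

## 3 Planning

We recall how Poiani et al. (2026) turn the objective into an ordinary control problem with $T$ steps.

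**The Extended MDP.** Let $1/\kappa$ be a positive integer. Round each reward to a nearest point of $\{\kappa(j-\frac12):j\in[1/\kappa]\}$, and call the result $\tilde r_h(s,a)$.

Step $h$ of rollout $i$ is time $t=(i-1)H+h$. An extended state at that time is a tuple $x=(s_0,s,M,G)$. It lists the initial state, the current state, the best rounded return of earlier rollouts, and the rounded reward collected in the current rollout. Here $M\in[0,H]$ and $G\in[0,h-1]$ are multiples of $\kappa/2$, with $h=1$ at time $T+1$. The coordinate $s_0$ never changes, and only serves to treat all initial states together.

Action $a$ draws $s'\sim p_h(\cdot\mid s,a)$ and leads to
$$
\mathrm{next}_t(x,a,s')=
\begin{cases}
(s_0,\ s',\ M,\ G+\tilde r_h(s,a)) & h<H,\\
(s_0,\ s_0,\ \max\{M,G+\tilde r_H(s,a)\},\ 0) & h=H.
\end{cases}
$$
The only payoff is $R=M/H\in[0,1]$, received at time $T+1$. The number of triples $(t,x,a)$ with $t\le T$ is at most
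$$
N=TS^2A\,(1+2H/\kappa)^2 .
$$

**Backward Induction.** Write $P_tf(x,a)=\sum_{s'}p_h(s'\mid s,a)\,f(\mathrm{next}_t(x,a,s'))$. A *compressed policy* chooses a deterministic action $\pi_t(x)$ at each time and extended state. Its value and the optimal value are defined by $V^\pi_{T+1}=V_{T+1}=R$ and
$$
V_t^\pi(x)=P_tV^\pi_{t+1}(x,\pi_t(x)),\qquad V_t(x)=\max_a P_tV_{t+1}(x,a).
$$
Thus $0\le V_t^\pi\le V_t\le1$. A compressed policy $\pi^\star$ attaining every maximum is found in $O(SN)$ operations.

**Proposition 1 (Reduction).** *For every compressed policy $\pi$ and every $s\in\mathcal S$,*
$$
J^\star(s)-J^\pi(s)\le H\,(V_1-V_1^\pi)(s,s,0,0)+H\kappa .
$$

This is a form of the reduction of Poiani et al. (2026). We prove it in Appendix A.

## 4 Learning

We first fix the sampling model, and then state the lower and the upper bound. Both are proved in Appendix B.

### 4.1 PAC Framework

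The learner knows the rewards but not the rows. A query names a row and returns an independent sample from it. After an almost surely finite number $\tau$ of queries, possibly chosen adaptively, the learner outputs a policy $\hat\pi$. It is *$(\epsilon,\delta)$-correct* if, in every MDP under consideration,
$$
\mathbb P\big(J^\star(s)-J^{\hat\pi}(s)\le\epsilon\ \text{ for all } s\in\mathcal S\big)\ge1-\delta .
$$
We assume $\epsilon\le H$, since otherwise every policy qualifies.

### 4.2 Lower Bound

**Theorem 1 (Lower Bound).** *Let $K\ge1$, $H,S,A\ge2$, $0<\epsilon\le H/96$ and $0<\delta\le1/16$. There is a time homogeneous MDP in which every learner that is $(\epsilon,\delta)$-correct for time homogeneous MDPs has*
$$
\mathbb E[\tau]\ge\frac{(S-1)(A-1)KH^3}{18432\,\epsilon^2}\log\frac1\delta .
$$

**Results.** This is Theorem 3 of Poiani et al. (2026), on a parameter range that contains the one assumed in their proof. The learner may output any randomized, history-dependent policy.

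**Technical Remarks.** In the hard instances, one action reaches a rewarding state slightly more often than the others. We run an arbitrary policy and the policy that always plays this action on the same random numbers. The second never does worse. It therefore suffices to count the outcomes in which it succeeds exactly once and the first never succeeds.

### 4.3 Algorithm

The algorithm is that of Poiani et al. (2026). It samples every row $m$ times and replaces the rows by their empirical distributions, which turns $P_t$ into an operator $\widehat P_t$. It returns the compressed policy $\hat\pi$ found by backward induction with $\widehat P_t$, breaking ties arbitrarily.

**Theorem 2 (Upper Bound).** *Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $\kappa=1/\lceil2H/\epsilon\rceil$. The algorithm is $(\epsilon,\delta)$-correct whenever*
$$
m\ge\max\Big\{12KH\Big(S\log(12SKH)+\log\frac{2SAH}\delta\Big),\ \ \frac{576KH^3}{\epsilon^2}\log\frac{4N}\delta\Big\}.\tag{1}
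$$
*For time homogeneous MDPs, its sample complexity is therefore*
$$
\widetilde O\Big(\Big(S^2AKH+\frac{KSAH^3}{\epsilon^2}\Big)\log\frac1\delta\Big).
$$
*For time inhomogeneous MDPs it is $H$ times this quantity.*

**Results.** Theorem 2 implies Theorem 4 of Poiani et al. (2026), which has $S^2AK^2H^2$ in place of $S^2AKH$. We do not claim that the lower-order term that remains is necessary.

**Technical Remarks.** Let $\hat q$ be the empirical version of a row $q$, and write $qf$ for the mean of $f$ under $q$. The error $\hat qf-qf$ is of order $m^{-1/2}$. Summing it over $T$ steps loses too much unless one keeps track of variances. For positive $f$ we use instead
$$
\hat q(\log f)\le\log(qf)+\widetilde O(1/m).
$$
This error is small enough to be summed directly. We take $f=1\pm\lambda V_{t+1}$ and linearize the logarithm only once, at the end of the trajectory. The total error is then of order $\lambda+T/(\lambda m)$, which is of order $\sqrt{T/m}$ for the best $\lambda$.

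For functions that depend on the samples, the inequality holds with error $\widetilde O(S/m)$. We need this version only to transfer the loss of $\hat\pi$ from the empirical model to the true one within a factor of two. That requires $m\gtrsim ST$, regardless of $\epsilon$.

## A Proofs of Section 3: Planning

*Proof of Proposition 1.* On every trajectory, the true best return is within $H\kappa/2$ of $HR$. Let $X_t$ be the extended state at time $t$, with $X_1=(s,s,0,0)$. Since $P_tV_{t+1}(x,a)\le V_t(x)$ for every action, $V_t(X_t)$ is a supermartingale under any history-dependent policy. Hence $J^\star(s)\le HV_1(X_1)+H\kappa/2$. Also $J^\pi(s)\ge HV_1^\pi(X_1)-H\kappa/2$, and the claim follows by subtraction. ∎

## B Proofs of Section 4: Learning

### B.1 Proof of Theorem 1

**Step 1: Instances.** Put $\rho=1/(4T)$ and $\Delta=24\epsilon/(KH^2)$, so that $\Delta\le\rho$. The MDP $\mathcal M_0$ has an absorbing state $z$ with reward $1$. Every other state has reward $0$. From such a state, every action jumps to $z$ with probability $\rho$ and otherwise stays put. A rollout that jumps at step $h$ has return $H-h$.

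For $s\ne z$ and $a\in\mathcal A$, the MDP $\mathcal M_{s,a}$ is obtained by raising the jump probability of $(s,a)$ to $\rho+\Delta$.

**Step 2: Coupling.** Fix a policy $\pi$ and a state $s\ne z$. Let $b_{h,i}$ be the possibly random actions that $\pi$ plays if it observes the state $s$ at every step. Define
$$
\alpha_s^\pi(a)=\frac1Z\sum_{i,h}(H-h)\,\mathbb P(b_{h,i}=a),\qquad Z=\sum_{i,h}(H-h)\ge\frac{KH^2}4 .
$$
Then $\alpha_s^\pi$ is a probability vector on $\mathcal A$ that does not depend on the instance.

In $\mathcal M_{s,a}$, started at $s$, run both $\pi$ and the policy that always plays $a$. Drive them by the same independent uniform variables $U_{h,i}\in[0,1]$, independent of the randomization of $\pi$. From $s$, action $b$ jumps when $U_{h,i}\le\rho+\Delta\mathbf 1\{b=a\}$. In each rollout the constant policy jumps no later than $\pi$, so its best return is always at least that of $\pi$.

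For each $(h,i)$, consider the event that $U_{h,i}\in(\rho,\rho+\Delta]$, all the other uniform variables exceed $\rho+\Delta$, and $b_{h,i}\ne a$. These events are disjoint. On the event indexed by $(h,i)$, the constant policy scores $H-h$ and $\pi$ scores $0$. Since $(1-\rho-\Delta)^{T-1}\ge1-2\rho T=\frac12$, in $\mathcal M_{s,a}$ we have
$$
J^\star(s)-J^\pi(s)\ \ge\ \frac\Delta2\sum_{i,h}(H-h)\,\mathbb P(b_{h,i}\ne a)\ \ge\ 3\epsilon\,\big(1-\alpha^\pi_s(a)\big).\tag{2}
$$

**Step 3: Change of Measure.** By (2), the event $E_{s,a}=\{\alpha_s^{\hat\pi}(a)\ge2/3\}$ has probability at least $1-\delta$ in $\mathcal M_{s,a}$. For fixed $s$ these events are disjoint, so at least $A-1$ of them have probability at most $\frac12$ in $\mathcal M_0$.

Take such a pair $(s,a)$, and let $n_{s,a}$ count the queries to its row. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. Lemma 4 in Appendix C, the monotonicity of $\mathrm{kl}$ and $\delta\le1/16$ give
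$$
\mathbb E_{\mathcal M_0}[n_{s,a}]\ \mathrm{kl}(\rho,\rho+\Delta)\ \ge\ \mathrm{kl}\big(\tfrac12,1-\delta\big)\ \ge\ \frac12\log\frac1{4\delta}\ \ge\ \frac14\log\frac1\delta .
$$
The bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ shows that $\mathrm{kl}(\rho,\rho+\Delta)\le2\Delta^2/\rho$. Therefore
$$
\mathbb E_{\mathcal M_0}[n_{s,a}]\ge\frac\rho{8\Delta^2}\log\frac1\delta=\frac{KH^3}{18432\,\epsilon^2}\log\frac1\delta .
$$
Summing over at least $(S-1)(A-1)$ such pairs proves the theorem. ∎

### B.2 Proof of Theorem 2

**Proof roadmap.** Call a sequence $\phi=(\phi_t)_{t\le T+1}$ of positive functions on the extended states *$\eta$-good* if
$$
\widehat P_t(\log\phi_{t+1})(x,a)\le\log\big(P_t\phi_{t+1}(x,a)\big)+\eta/T\qquad\text{for all }(t,x,a).\tag{3}
$$
Lemma 1 shows that this property is likely, and Lemma 2 sums it along a trajectory. Lemma 3 applies the sum to three sequences to bound the loss of $\hat\pi$.

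#### B.2.1 The Logarithmic Inequality

**Lemma 1 (Concentration).** *Let $\eta>0$.*

*(i) A sequence fixed before sampling is $\eta$-good with probability at least $1-Ne^{-m\eta/T}$.*

*(ii) With probability at least $1-SAH(m+1)^Se^{-m\eta/T}$, all positive sequences are $\eta$-good.*

*Proof.* Fix a row $q$, with samples $Y_1,\dots,Y_m$ and empirical distribution $\hat q$. For $f:\mathcal S\to(0,\infty)$ let
$$
B_f=\big\{\hat q(\log f)>\log(qf)+\eta/T\big\}=\Big\{\prod_{j=1}^m\frac{f(Y_j)}{qf}>e^{m\eta/T}\Big\}.
$$
The product has mean one, so $\mathbb P(B_f)\le e^{-m\eta/T}$ by Markov's inequality. Failure of (3) at $(t,x,a)$ is the event $B_f$ for the row used there and $f(s')=\phi_{t+1}(\mathrm{next}_t(x,a,s'))$. A union bound gives (i).

Whether $B_f$ occurs is determined by $\hat q$, which has at most $(m+1)^S$ possible values. For each value at which some $B_f$ occurs, fix one such $f$. The union of all the $B_f$ equals the union of these at most $(m+1)^S$ events. A union bound over them and over the rows gives (ii). ∎

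The next two lemmas are deterministic. The samples are held fixed, so $\phi$ and $\pi$ may depend on them. Given a starting point $(t,x)$ and a compressed policy $\pi$, let $\widehat{\mathbb E}^\pi$ denote expectation over the trajectory with $X_t=x$, actions $a_u=\pi_u(X_u)$ and transitions $\widehat P_u$.

**Lemma 2 (Telescoping).** *If $\phi$ is $\eta$-good, then*
$$
\widehat{\mathbb E}^\pi\log\phi_{T+1}(X_{T+1})\ \le\ \log\phi_t(x)+\widehat{\mathbb E}^\pi\sum_{u=t}^T\frac{P_u\phi_{u+1}(X_u,a_u)-\phi_u(X_u)}{\phi_u(X_u)}+\eta .
$$

*Proof.* By (3),
$$
\widehat{\mathbb E}^\pi\big[\log\phi_{u+1}(X_{u+1})-\log\phi_u(X_u)\ \big|\ X_u\big]\le\log\frac{P_u\phi_{u+1}(X_u,a_u)}{\phi_u(X_u)}+\frac\eta T .
$$
Apply $\log y\le y-1$, take expectations and sum over $u$. ∎

#### B.2.2 The Loss of the Learned Policy

Let $W_t=V_t-V_t^{\hat\pi}\ge0$ be the loss of $\hat\pi$ under the true transitions, and let $w=\max_{t,x}W_t(x)$.

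**Lemma 3 (Loss Bound).** *Let $0<\lambda\le\frac12$. Suppose that $1-\lambda V$ and $1+\lambda V$ are $\lambda^2$-good, and that all positive sequences are $\frac16$-good. Then $w\le12\lambda$.*

*Proof.* Assume $w>0$, and start all trajectories at a point $(t,x)$ with $W_t(x)=w$. Define the one-step gaps
$$
g_u(y)=V_u(y)-P_uV_{u+1}(y,\hat\pi_u(y))=W_u(y)-P_uW_{u+1}(y,\hat\pi_u(y)).
$$
The first expression is nonnegative by the definition of $V$, and the two agree by the definition of $V^{\hat\pi}$. Put $\Gamma=\widehat{\mathbb E}^{\hat\pi}\sum_{u=t}^Tg_u(X_u)$.

Apply Lemma 2 to the three pairs
$$
(\phi,\pi)=(1-\lambda V,\ \pi^\star),\qquad(1+\lambda V,\ \hat\pi),\qquad(2w-W,\ \hat\pi).
$$
The numerators in the lemma are $0$, $-\lambda g_u$ and $g_u$, respectively. Since $1+\lambda V\le\frac32$, $2w-W\ge w$ and $W_{T+1}=0$, we obtain
$$
\widehat{\mathbb E}^{\pi^\star}\log(1-\lambda R)\le\log(1-\lambda V_t(x))+\lambda^2,\tag{4}
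$$
$$
\widehat{\mathbb E}^{\hat\pi}\log(1+\lambda R)\le\log(1+\lambda V_t(x))-\tfrac23\lambda\Gamma+\lambda^2,\tag{5}
$$
$$
\log(2w)\le\log w+\Gamma/w+\tfrac16 .\tag{6}
$$

Add (4) and (5). The logarithms on the right sum to $\log(1-\lambda^2V_t(x)^2)\le0$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, the left side is at least
$$
\lambda\big(\widehat{\mathbb E}^{\hat\pi}R-\widehat{\mathbb E}^{\pi^\star}R\big)-2\lambda^2\ge-2\lambda^2 .
$$
The last step holds because backward induction makes $\hat\pi$ optimal in the empirical model from every starting point. Hence $\frac23\lambda\Gamma\le4\lambda^2$, that is, $\Gamma\le6\lambda$.

Finally, (6) and $\log2>\frac23$ give $w\le2\Gamma\le12\lambda$. ∎

#### B.2.3 Completing the Proof

Set $\lambda=\epsilon/(24H)$. The sequences $1\pm\lambda V$ do not depend on the samples. By Lemma 1, the hypotheses of Lemma 3 therefore fail with probability at most
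$$
2Ne^{-m\lambda^2/T}+SAH(m+1)^Se^{-m/(6T)} .
$$
The first term is at most $\delta/2$ by the second entry of (1). For the other term, $\log y\le y-1$ at $y=(m+1)/(12ST)$ gives
$$
S\log(m+1)\le S\log(12ST)+\frac m{12T}.
$$
So that term is at most $SAH\exp\big(S\log(12ST)-\frac m{12T}\big)\le\delta/2$, by the first entry of (1).

With probability at least $1-\delta$, Proposition 1 and Lemma 3 now yield
$$
J^\star(s)-J^{\hat\pi}(s)\le12\lambda H+H\kappa\le\epsilon\qquad\text{for all }s\in\mathcal S .
$$
No independence between different times was used, so the argument covers both kinds of MDP. The algorithm draws $SAm$ samples in the time homogeneous case and $SAHm$ otherwise. Since $N\le49KS^2AH^5/\epsilon^2$, the least $m$ satisfying (1) gives the stated rates. ∎

## C Auxiliary Lemma

The following standard inequality is used only in the proof of Theorem 1. We state it with the rows in the role of bandit arms.

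**Lemma 4 (Kaufmann et al., 2016, Lemma 1).** *Suppose that two MDPs differ in a single row, which is $q$ in the first and $q'$ in the second, and that $q$ and $q'$ have the same support. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of a learner that stops almost surely, and let $n$ count its queries to that row. Then, for every event $E$ determined at the time of stopping,*
$$
\mathbb E[n]\ \mathrm{KL}(q\,\|\,q')\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big),
$$
*where the expectation is taken under $\mathbb P$.*
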